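\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loc}{\widehat{\Theta}_\lambda}
\newcommand{\err}[1]{\frac{1}{n}\|X(#1-\theta^*)\|_2^2}
\newcommand{\uhat}{\widehat{u}}

\begin{document}

\begin{center}
{\LARGE\bf Why are coordinate-separable M-estimators slow?\\[4pt]
A short proof by one exchange}

\vspace{.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In sparse linear regression, best subset selection predicts at the
``fast'' rate $1/n$ on every design. Zhang, Wainwright and Jordan
found a design on which least squares with any coordinate-separable
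penalty, however it is weighted, has a local minimum that predicts
only at the ``slow'' rate $1/\sqrt{n}$. For convex penalties, every
minimum is slow. We give a short, self-contained proof of their
theorem. It rests on one comparison, in which a fixed amount of
$\ell_1$-mass is taken from the pair of coordinates carrying the signal
and given, with one sign reversed, to a pair that sees only noise. The
penalty and its weight drop out of this comparison, and the only
probability left to estimate is the Gaussian measure of a ball in
$\R^4$. The argument does not need the penalty to be monotone, and a
change of scale improves the bound by a factor $\sqrt{\log n}$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An estimator that attains the minimax risk may be too expensive to
compute, and one would then like to know how much is lost by the
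methods used in its place. Sparse prediction is a basic instance of
this question. One observes a fixed matrix $X\in\R^{n\times d}$ and
the response
\begin{align}
\label{eq:model}
y = X\theta^* + w, \qquad w\sim N(0,\sigma^2 I_n),
\end{align}
and judges an estimate $\theta$ by its prediction error $\err{\theta}$.
We write $\Ball_0(k)$ for the set of vectors in $\R^d$ with at most $k$
non-zero entries, and $\Ball_1(R)$ for the $\ell_1$-ball of radius $R$.

When $\theta^*\in\Ball_0(k)$, least squares over $\Ball_0(k)$ has error
$O(\sigma^2k\log(d)/n)$ on every design~\cite{BTW07,RWY11}. The Lasso
does as well under a restricted eigenvalue condition~\cite{BRT09}. If
the columns of $X$ are only normalized, its guarantee for
$\theta^*\in\Ball_1(R)$ is of the order
\begin{align}
\label{eq:slow}
\sigma R\sqrt{\frac{\log d}{n}};
\end{align}
see, for instance,~\cite{DHL17}. We first recall the lower bounds
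showing that this loss is real, and then describe our contribution.

\subsection{Lower bounds for Lasso}

Cand\`es and Plan~\cite{CP09} gave a design on which the Lasso with
its usual tuning predicts poorly. Foygel and Srebro~\cite{FS11} and
Dalalyan, Hebiri and Lederer~\cite{DHL17} gave $2$-sparse examples in
which the error is at least of order $1/\sqrt n$ for every tuning. In
the latter example, as in the one used below, the signal is the sum of
two columns that partly cancel. For general designs,
Bellec~\cite{Bel18} and van de Geer~\cite{vdG18} bounded the Lasso's
error from below in terms of compatibility constants. Bellec also
isolated, for any seminorm penalty, the two sources of error that
appear below: fitting the noise and shrinking the signal. All of these
results concern convex penalties.

\subsection{Lower bounds for broader classes of estimators}

Zhang, Wainwright and Jordan proved two results of wider scope. The
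first~\cite{ZWJ14} rules out the fast rate for polynomial-time
estimators with $k$-sparse output, under a complexity assumption. The
second~\cite[Theorem~1]{ZWJ17} is the subject of this paper. It is
unconditional, and shows that least squares with a
coordinate-separable penalty, convex or not, can have local minima
with error of order $\sigma R/\sqrt n$.\footnote{References to the
statements and proofs of~\cite{ZWJ17} are to its arXiv version. We have
not compared the full text of the journal version.}

Theirs is the only proof of this theorem that we know. It uses a
block-diagonal design with $2\times2$ blocks and puts the signal in
the most heavily penalized block. It then makes two separate
estimates, both depending on the regularization weight $\lambda$: a
barrier estimate around the origin for the signal block, and a
projection estimate for the other blocks. These are joined by
conditioning on the noise in the signal block and dividing the range
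of $\lambda$ at a threshold where both apply.

\subsection{Main results of this paper}

We reprove this theorem for the whole range of its parameters.
From~\cite{ZWJ17} we take the form of the design, the idea of putting
the signal in the most heavily penalized block, and the plan of
showing that either this block is trapped near the origin or the other
blocks fit noise. The simplification is in the analysis.

\begin{itemize}
\item One inequality, display~\eqref{eq:exchange}, replaces the two
estimates. We measure the penalty of a block by its minimum on a small
$\ell_1$-sphere. Since the penalty ignores signs, this minimum is
attained at a point that is efficient at fitting noise. Moving mass
from the signal block to such a point costs no penalty, so $\lambda$
cancels and no threshold for it is needed.
\item The resulting bound is deterministic and is expressed by one
count. Linearity of expectation finishes the proof, with no
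conditioning.
\item The convex case is not tracked through the argument. It follows
at the end, because all minimizers of a convex criterion have the same
fitted values.
\end{itemize}

Section~\ref{sec:background} defines the estimators, and
Section~\ref{sec:results} states the theorem and a corollary. The
proofs are in Section~\ref{sec:proofs}; that of the theorem is wholly
contained in Section~\ref{sec:proof-thm}.
Section~\ref{sec:discussion} has some closing remarks.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background and problem set-up}
\label{sec:background}

We call $X$ \emph{column normalized} if each of its columns has
Euclidean norm at most $\sqrt n$. For a weight $\lambda\ge0$, consider
the criterion
\begin{align}
\label{eq:loss}
L(\theta;\lambda) = \frac1n\|y-X\theta\|_2^2+\lambda\rho(\theta),
\end{align}
and let $\Loc$ be the set of its local minima in $\theta$. A
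\emph{coordinate-separable penalty} is a function $\rho$ such that
\begin{enumerate}
\item[(i)] $\rho(\theta)=\sum_{j=1}^d\rho_j(\theta_j)$ with
$\rho_j:\R\to\R$;
\item[(ii)] each $\rho_j$ is even and vanishes at zero;
\item[(iii)] each $\rho_j$ is nonnegative and lower semicontinuous.
\end{enumerate}
Examples are the ridge, bridge, weighted $\ell_1$, $\ell_0$, SCAD and
MCP penalties.

In place of (iii), the paper~\cite{ZWJ17} asks that $\rho_j$ be
nondecreasing on $[0,\infty)$. Given (ii), this is stronger than
nonnegativity. Lower semicontinuity is not listed there, but the proof
takes the existence of minimizers for granted. For a nondecreasing
penalty, the condition only says that the lower value is taken at a
jump, and for a convex penalty it is automatic. It cannot simply be
omitted: Appendix~\ref{app:lsc} shows that $\Loc$ may then be empty,
and that the theorem as literally stated fails on every design.

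%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}
\label{sec:results}

\subsection{A general lower bound}

\begin{theorem}[Zhang, Wainwright and Jordan~\cite{ZWJ17}]
\label{thm:main}
There is a universal constant $c>0$ with the following property. Let
$d\ge n\ge4$, $k\ge2$ and $R\ge8\sigma/\sqrt n$. Then some column
normalized matrix $X\in\R^{n\times d}$ satisfies
\begin{subequations}
\begin{align}
\label{eq:main}
\sup_{\theta^*\in\Ball_0(k)\cap\Ball_1(R)}
\E\Big[\inf_{\lambda\ge0}\,\sup_{\theta\in\Loc}\err{\theta}\Big]
\ge c\min\Big\{\sigma^2,\frac{\sigma R}{\sqrt n}\Big\}
\end{align}
for every coordinate-separable penalty. If the penalty is also convex,
then
\begin{align}
\label{eq:convex}
\sup_{\theta^*\in\Ball_0(k)\cap\Ball_1(R)}
\E\Big[\inf_{\lambda\ge0}\,\inf_{\theta\in\Loc}\err{\theta}\Big]
\ge c\min\Big\{\sigma^2,\frac{\sigma R}{\sqrt n}\Big\}.
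\end{align}
\end{subequations}
\end{theorem}

The design is chosen first, so the penalty may be adapted to it. The
infimum over $\lambda$ is inside the expectation, so the weight may
depend on the data and even on $\theta^*$. Our proof bounds the
bracketed quantities from below, at every $w$, by a measurable function
of $w$. Their own measurability is therefore not an issue, and $\E$
may be read as an inner expectation.

\subsection{The logarithmic factor}

The construction has a free scale, which is set equal to the noise
level $\sigma/\sqrt n$ in Theorem~\ref{thm:main}. A different choice
gives the following.

\begin{corollary}
\label{cor:log}
Let $d\ge n\ge4$, $k\ge2$ and
$2\sigma\sqrt{(\log n)/n}\le R\le\sigma$. For a suitable column
normalized design, both conclusions of Theorem~\ref{thm:main} hold with
right-hand side $c'\sigma R\sqrt{(\log n)/n}$, where $c'>0$ is
universal.
\end{corollary}

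When $d$ is at most polynomial in $n$, this agrees with the Lasso's
rate~\eqref{eq:slow} up to a constant factor.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs}
\label{sec:proofs}

Both results are consequences of one deterministic lemma.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-thm}

Fix a scale $\tau>0$ and a radius $r\ge8\tau$, and put
$m=\lfloor n/2\rfloor$. Let $X$ have $m$ diagonal blocks equal to
$\sqrt n A$ and zeros elsewhere, where
\begin{align*}
A=\begin{bmatrix}\cos\alpha&-\cos\alpha\\
\sin\alpha&\sin\alpha\end{bmatrix},
\qquad \alpha\in(0,\pi/2),\qquad
\sin^2\alpha=\frac{\tau}{4r}\le\frac1{32}.
\end{align*}
The columns of $A$ are unit vectors, so $X$ is column normalized.
Block $i$ has the noise vector $\eps_i=(w_{2i-1},w_{2i})/\sqrt n$ and
the penalty $P_i(a,b)=\rho_{2i-1}(a)+\rho_{2i}(b)$.

Let $D=\{u\in\R^2:\|u\|_1\le4\tau\}$, and let $p_i$ minimize $P_i$ on
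the boundary $\partial D$. Since $P_i$ ignores signs, we may take
$p_i=(a,-b)$ with $a,b\ge0$. The first entry of $Ap_i$ is then
$4\tau\cos\alpha$, so
\begin{align}
\label{eq:flip}
3.9\,\tau\le\|Ap_i\|_2\le\|p_i\|_1=4\tau .
\end{align}
Number the blocks so that $P_1(p_1)\ge P_i(p_i)$ for all $i$. Let
$\theta^*$ equal $u^*=(r/2,r/2)$ in block $1$ and zero elsewhere. None
of these choices depends on $w$ or $\lambda$.

\begin{lemma}
\label{lem:exchange}
Let $N$ be the number of indices $i\in\{2,\dots,m\}$ such that
\begin{align}
\label{eq:event}
\|\eps_1\|_2^2+\|Ap_i-\eps_i\|_2^2\le\tau^2 .
\end{align}
For every $w\in\R^n$ and every $\lambda\ge0$, some $\theta\in\Loc$ has
$\err{\theta}\ge\min\{\tau r/16,\ \tau^2N\}$.
\end{lemma}

We first deduce the theorem. Take $\tau=\sigma/\sqrt n$ and
$r=\min\{R,2n\tau\}$. Then $r\ge8\tau$ and
$\theta^*\in\Ball_0(k)\cap\Ball_1(R)$. Since $N\le n/2$ and
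$r\le2n\tau$, the minimum in the lemma is at least $\tau rN/(8n)$.
Condition~\eqref{eq:event} says that the standard Gaussian vector
$(\eps_1,\eps_i)/\tau\in\R^4$ lies in a unit ball whose center has norm
at most $4$. This has probability at least
$q=\frac{\pi^2}{2}(2\pi)^{-2}e^{-25/2}$, so $\E N\ge(m-1)q\ge nq/5$.
Hence
\begin{align*}
\E\Big[\inf_{\lambda\ge0}\,\sup_{\theta\in\Loc}\err{\theta}\Big]
\ge\frac{\tau r}{8n}\,\E N
\ge\frac{q}{40}\min\Big\{\frac{\sigma R}{\sqrt n},\,2\sigma^2\Big\},
\end{align*}
which proves~\eqref{eq:main}.

If $\rho$ is convex, all local minima are global. They also have the
same fit $X\theta$, since otherwise the midpoint of two of them would
be strictly better (a standard argument; see~\cite{Tib13} for the
Lasso). The supremum and infimum over $\Loc$ thus coincide,
and~\eqref{eq:convex} follows.

\paragraph{Proof of Lemma~\ref{lem:exchange}:}
Set $\theta_j=0$ for $j>2m$, which is optimal because these
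coordinates enter only the penalty. Up to a constant, the rest of $L$
is a sum of functions of separate blocks, namely
\begin{align*}
f_1(u)=\|Au-Au^*-\eps_1\|_2^2+\lambda P_1(u),\qquad
f_i(u)=\|Au-\eps_i\|_2^2+\lambda P_i(u)\quad(i\ge2).
\end{align*}
These are lower semicontinuous, and coercive because $A$ is
invertible. Let $\uhat_i$ minimize $f_i$ over $\R^2$ for
$i=1,\dots,m$, and let $v=(v_1,v_2)$ minimize $f_1$ over $D$.

If $v$ is interior to $D$, then $(v,\uhat_2,\dots,\uhat_m)$ is a local
minimum of $L$. As $v_1+v_2\le4\tau\le r/2$, its error is at least
\begin{align*}
\|A(v-u^*)\|_2^2\ge(r-v_1-v_2)^2\sin^2\alpha\ge\frac{\tau r}{16}.
\end{align*}

If $v\in\partial D$, take an index $i$ satisfying~\eqref{eq:event} and
exchange $(v,\uhat_i)$ for $(0,p_i)$. By optimality,
\begin{align*}
f_1(v)+f_i(\uhat_i)\le f_1(0)+f_i(p_i).
\end{align*}
The penalty on the left is at least that on the right, because
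$P_1(v)\ge P_1(p_1)\ge P_i(p_i)$. We may therefore delete the penalty
terms from both sides. Expanding the squares that contain $Au^*$ leaves
\begin{align}
\label{eq:exchange}
\|Av-\eps_1\|_2^2+\|A\uhat_i-\eps_i\|_2^2
\le\|\eps_1\|_2^2+\|Ap_i-\eps_i\|_2^2+2\langle Av,Au^*\rangle
\le3\tau^2,
\end{align}
where we used
$2\langle Av,Au^*\rangle=2r(v_1+v_2)\sin^2\alpha\le2\tau^2$. So
$\eps_i$ is within $\sqrt3\,\tau$ of $A\uhat_i$ and within $\tau$ of
$Ap_i$, and~\eqref{eq:flip} gives
$\|A\uhat_i\|_2\ge(3.9-1-\sqrt3)\tau>\tau$. There are $N$ such blocks
and $\theta^*$ vanishes on them, so the global minimum
$(\uhat_1,\dots,\uhat_m)$ has error at least $\tau^2N$. \qed

\subsection{Proof of Corollary~\ref{cor:log}}

Apply Lemma~\ref{lem:exchange} with $r=R$ and $\tau=t\sigma/\sqrt n$,
where $t=\frac15\sqrt{\log n}\ge\frac15$. The assumption on $R$ gives
$r\ge8\tau$. Let $M$ count the indices $i\ge2$ with
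$\|Ap_i-\eps_i\|_2\le\tau/2$. Each of these independent events asks a
standard Gaussian vector in $\R^2$ to lie in a disc of radius $t/2$
whose center has norm at most $4t$. Its probability is at least
$\frac{t^2}{8}e^{-81t^2/8}\ge t^2/(8\sqrt n)$. Consequently
\begin{align*}
\mu:=\E M\ge\frac{t^2\sqrt n}{40}\ge\frac1{500}
\qquad\text{and}\qquad \E M^2\le\mu+\mu^2 .
\end{align*}
By the Paley--Zygmund inequality
$\Prob[M\ge\mu/2]\ge\mu^2/(4\E M^2)$, the event $\{M\ge\mu/2\}$ has
probability at least $1/2004$. It is independent of the event
$\{\|\eps_1\|_2\le\tau/2\}$, whose probability is
$1-e^{-t^2/8}\ge1-e^{-1/200}$. When both occur, $N\ge M$ and
\begin{align*}
\tau^2N\ge\frac{t^3\sigma\tau}{80}\ge10^{-4}\,\tau R .
\end{align*}
The lemma then gives, for every $\lambda$, a local minimum with error
at least $10^{-4}\tau R$. Taking expectations proves the first bound,
and the convex case follows as before. \qed

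%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}

The proof traces the slow rate to one mismatch. The penalty charges
the same amount for $(a,b)$ and $(a,-b)$, whereas the design nearly
annihilates the first vector and nearly preserves the $\ell_1$-length
of the second. A penalty weak enough to let the estimate leave the
origin in the first direction also lets it fit noise in the second.

The same argument handles families such as SCAD and MCP, in which the
shape of the penalty changes with $\lambda$. Suppose that all $\rho_j$
are the same function. Then no renumbering of blocks is needed, so
$\theta^*$ does not depend on $\rho$. Moreover, $Ap_i$ is always within
$4\tau\sqrt{2-2\cos\alpha}<3\tau/4$ of $(4\tau,0)$.
Thus~\eqref{eq:event} holds for every such $\rho$ once
$(\eps_1,\eps_i)$ is within $\tau/4$ of $(0,0,4\tau,0)$. With a
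smaller constant $q$, the bound~\eqref{eq:main} therefore remains true
when the inner infimum runs over all such penalties as well as over
$\lambda$.

We have not treated the other results of~\cite{ZWJ17}, which concern
designs with a prescribed restricted eigenvalue and randomly
initialized local descent. In particular, the exchange produces a bad
local minimum but says nothing about which minimum an algorithm
reaches. It would be interesting to have an equally short argument for
that question.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Lower semicontinuity cannot be omitted}
\label{app:lsc}

This appendix is not used in the proofs. We show that no column
normalized design satisfies~\eqref{eq:main} for all the penalties
\begin{align*}
\rho_j(t)=|t|\,\mathbf 1\{|t|\ge\eta\},\qquad\eta>0,
\end{align*}
although they are even, vanish at zero and are nondecreasing on
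$[0,\infty)$. We take the supremum of the error over the empty set to
be $0$; the convention $-\infty$ only lowers the left-hand side
of~\eqref{eq:main}. If $X=0$, the error vanishes, so assume that $X$
has a non-zero column $x$.

Let $\lambda>\|y\|_2^2/(2n\eta)$ and suppose that $\theta\in\Loc$. No
coordinate has $|\theta_j|=\eta$, since moving it slightly toward zero
would lower $L$. Hence $L$ is differentiable at $\theta$, and
$\langle\nabla L,\theta\rangle=0$ reads
\begin{align*}
\lambda\rho(\theta)=\frac2n\langle X\theta,\,y-X\theta\rangle
\le\frac{\|y\|_2^2}{2n}<\lambda\eta .
\end{align*}
It follows that $\|\theta\|_\infty<\eta$, and then $\nabla L=0$ gives
$X^\top y=X^\top X\theta$. In particular, the event
\begin{align*}
\mathcal E=\big\{|\langle x,y\rangle|\le\eta d\sqrt n\,\|x\|_2\big\}
\end{align*}
occurs. Since $\langle x,y\rangle/\|x\|_2$ is Gaussian with variance
$\sigma^2$, we have $\Prob[\mathcal E]\le\eta d\sqrt n/\sigma$ for
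every $\theta^*$.

Outside $\mathcal E$, then, $\Loc$ is empty for large $\lambda$. On
$\mathcal E$, the choice $\lambda=0$ gives error at most
$\|w\|_2^2/n$. By the Cauchy--Schwarz inequality, the left-hand side
of~\eqref{eq:main} is at most
$\sqrt3\,\sigma^2(\eta d\sqrt n/\sigma)^{1/2}$, which tends to zero
with $\eta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{Bel18}
P.~C. Bellec.
The noise barrier and the large signal bias of the Lasso and other
convex estimators. arXiv:1804.01230, 2018.

\bibitem{BRT09}
P.~J. Bickel, Y.~Ritov and A.~B. Tsybakov.
Simultaneous analysis of Lasso and Dantzig selector.
\emph{Annals of Statistics}, 37(4):1705--1732, 2009.

\bibitem{BTW07}
F.~Bunea, A.~B. Tsybakov and M.~H. Wegkamp.
Aggregation for Gaussian regression.
\emph{Annals of Statistics}, 35(4):1674--1697, 2007.

\bibitem{CP09}
E.~J. Cand\`es and Y.~Plan.
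Near-ideal model selection by $\ell_1$ minimization.
\emph{Annals of Statistics}, 37(5A):2145--2177, 2009.

\bibitem{DHL17}
A.~S. Dalalyan, M.~Hebiri and J.~Lederer.
On the prediction performance of the Lasso.
\emph{Bernoulli}, 23(1):552--581, 2017.

\bibitem{FS11}
R.~Foygel and N.~Srebro.
Fast-rate and optimistic-rate error bounds for $\ell_1$-regularized
regression. arXiv:1108.0373, 2011.

\bibitem{RWY11}
G.~Raskutti, M.~J. Wainwright and B.~Yu.
Minimax rates of estimation for high-dimensional linear regression
over $\ell_q$-balls.
\emph{IEEE Transactions on Information Theory}, 57(10):6976--6994, 2011.

\bibitem{Tib13}
R.~J. Tibshirani.
The lasso problem and uniqueness.
\emph{Electronic Journal of Statistics}, 7:1456--1490, 2013.

\bibitem{vdG18}
S.~van de Geer.
On tight bounds for the Lasso. arXiv:1804.00989, 2018.

\bibitem{ZWJ14}
Y.~Zhang, M.~J. Wainwright and M.~I. Jordan.
Lower bounds on the performance of polynomial-time algorithms for
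sparse linear regression.
In \emph{Conference on Learning Theory}, 2014. arXiv:1402.1918.

\bibitem{ZWJ17}
Y.~Zhang, M.~J. Wainwright and M.~I. Jordan.
Optimal prediction for sparse linear models? Lower bounds for
coordinate-separable M-estimators.
\emph{Electronic Journal of Statistics}, 11(1):752--799, 2017.
arXiv:1503.03188.

\end{thebibliography}

\end{document}
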